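\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bx}{\bs{x}}\newcommand{\bu}{\bs{u}}\newcommand{\be}{\bs{e}}
\newcommand{\bb}{\bs{b}}\newcommand{\bl}{\bs{\ell}}
\newcommand{\bbeta}{\bs{\beta}}\newcommand{\bpi}{\bs{\pi}}
\newcommand{\bpsi}{\bs{\psi}}\newcommand{\bPhi}{\bs{\Phi}}
\newcommand{\bW}{\bs{W}}\newcommand{\bP}{\bs{P}}\newcommand{\bM}{\bs{M}}
\newcommand{\bS}{\bs{S}}\newcommand{\bT}{\bs{T}}\newcommand{\bX}{\bs{X}}
\newcommand{\RP}{\mathrm{RP}}\newcommand{\DPD}{\mathrm{DPD}}
\newcommand{\cV}{\mathcal{V}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\tr}{tr}

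\title{\textbf{R\'enyi pseudodistance or density power divergence? A comparison at equal efficiency in the polytomous logistic regression model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper compares the minimum R\'enyi Pseudodistance (RP) and minimum Density Power Divergence (DPD) estimators of the Polytomous Logistic Regression Model. The criteria are the asymptotic variance and the largest first-order bias that misclassification can cause. When the categories are well separated, every RP estimator of the class boundaries with tuning parameter $0<\alpha<\alpha^*\approx0.78$ is beaten on both criteria by a DPD estimator. The DPD tuning parameter depends only on $\alpha$, and $\alpha^*$ is sharp. With two categories, a similar result holds at any signal strength for balanced normal designs and a large class of randomized designs. When the categories of a symmetric normal design are weakly separated, the order depends on their number: DPD is better with three, RP is better with five or more, and with four the order changes at $\alpha=2/3$.
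\end{abstract}

\section{Introduction}

The polytomous logistic regression model (PLRM) relates an unordered categorical response to a set of predictors. Its maximum likelihood estimator (MLE) is sensitive to wrongly recorded responses, and several robust alternatives are available. Castilla et al.\ (2018) minimized the Density Power Divergence (DPD) of Basu et al.\ (1998), with tuning parameter $\lambda$. Miron et al.\ (2022) dealt with outlying predictors. Castilla (2024) minimized the R\'enyi Pseudodistance (RP), also known as $\gamma$-divergence, with tuning parameter $\alpha$. That paper asks why RP should be used rather than DPD, and favours RP after counting classification errors on a real dataset for $\alpha,\lambda\in[0,0.7]$. However, $\alpha$ and $\lambda$ need not be on the same scale. We therefore ask which family is more robust for the same loss of efficiency.

The closest earlier work is that of Jones et al.\ (2001). For identically distributed observations, they found the two families similar, with small advantages for DPD. Fujisawa and Eguchi (2008) and Kanamori and Fujisawa (2014) showed that RP has an advantage when the outliers lie where the model density is negligible. In binary regression, Hung et al.\ (2018) recommended RP for mislabeled data, while Hayashi and Eguchi (2025) proved boundedness properties for both families and compared them by simulation. We know of no earlier theorem that orders the two trade-offs in a logistic model. Here we obtain such theorems. Weighing variance against the supremum of the influence function follows Hampel et al.\ (1986), and our sign-change argument is a version of the criterion of Karlin and Novikoff (1963).

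Section \ref{sec:model} presents the estimators and the two criteria. Section \ref{sec:weights} compares the weights that the families give to the observations. This comparison is applied to two categories in Section \ref{sec:two}, and to any number of well-separated categories in Section \ref{sec:strong}. Section \ref{sec:weak} treats weakly separated categories, and Section \ref{sec:FR} discusses the scope of the results. The longer proofs are in Appendix \ref{app}.

\section{Model formulation \label{sec:model}}

Let $(\bx_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\bx,Y)$. Here $\bx=(1,\bu^T)^T$ contains an intercept and $k$ predictors, $\E[\bx\bx^T]$ is finite and nonsingular, and $Y$ takes $K=d+1$ values with conditional probabilities
\[
\pi_j(\bx,\bbeta)=\frac{\exp(\bx^T\bbeta_j)}{\sum_{m=1}^{K}\exp(\bx^T\bbeta_m)},\qquad j=1,\dots,K.
\]
We set $\bbeta_K=\bs0$, so that the parameter is $\bbeta=(\bbeta_1^T,\dots,\bbeta_d^T)^T$, with true value $\bbeta^0$. We write $\be_j$ for the $j$-th unit vector of $\mathbb R^K$ and $\bs\Delta(\bpi)=\diag(\bpi)-\bpi\bpi^T$. A superscript $*$ on a vector deletes its last entry.

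\subsection{The two families of estimators}

Both estimators solve equations of the form $\sum_i\bpsi^*(Y_i,\bpi(\bx_i,\bbeta))\otimes\bx_i=\bs0$. Multiplying out the matrices in Castilla (2024) and Castilla et al.\ (2018) gives, for $\alpha,\lambda>0$,
\begin{align}
\bpsi^{\RP}_\alpha(y,\bpi)&=r_y^{\alpha/(1+\alpha)}(\be_y-\bs r),\qquad r_j=\frac{\pi_j^{1+\alpha}}{\sum_m\pi_m^{1+\alpha}},\label{eq:psiR}\\
\bpsi^{\DPD}_\lambda(y,\bpi)&=\pi_y^{\lambda}(\be_y-\bpi)-\sum_m\pi_m^{1+\lambda}(\be_m-\bpi).\label{eq:psiD}
\end{align}
In both cases $\bpsi$ is continuous on the closed simplex, its entries add up to zero, and $\sum_y\pi_y\bpsi(y,\bpi)=\bs0$.

From now on $\bpi=\bpi(\bx,\bbeta^0)$. Let $\bs\Psi=\bpsi^*(Y,\bpi)\otimes\bx$, and let $\bs\Psi_0=(\be_Y-\bpi)^*\otimes\bx$ be the likelihood score. The asymptotic covariance matrix obtained in those papers is $\bPhi^{-1}\bs\Omega\bPhi^{-1}$, with
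\[
\bPhi=\E[\bs\Psi\bs\Psi_0^T],\qquad \bs\Omega=\E[\bs\Psi\bs\Psi^T].
\]
The matrix $\bPhi$ is symmetric and positive definite. Indeed, $\sum_y\pi_y\bpsi(y,\bpi)(\be_y-\bpi)^T$ equals $\|\bpi\|_{1+\alpha}\bs\Delta(\bs r)$ for RP and $\bs\Delta(\bpi)\diag^{\lambda-1}(\bpi)\bs\Delta(\bpi)$ for DPD.

\subsection{Variance and sensitivity to misclassification}

Suppose that each response is altered with probability at most $\varepsilon$, in a way that may depend on $\bx$ and on the true response. The recorded response then has conditional law $(1-\varepsilon)\bpi+\varepsilon\bs t(\bx)$, for an arbitrary probability vector $\bs t(\bx)$. This is a conditional contamination neighbourhood, of the kind studied by Huber (1983) and Rieder (1994). The estimator of a linear combination $\bl^T\bbeta$, $\bl\neq\bs0$, has first-order bias $\varepsilon\,IF(\bs t)$, where
\[
IF(\bs t)=\E\sum_yt_y(\bx)h(y,\bx),\qquad h(y,\bx)=\bl^T\bPhi^{-1}\left(\bpsi^*(y,\bpi)\otimes\bx\right).
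\]
This is the population form of the influence function with contamination in all directions in Castilla (2024). It is bounded in $\bs t$ even for the MLE, so we compare the sizes of the bounds.

\begin{definition}
The variance and the misclassification sensitivity of an estimator of $\bl^T\bbeta$ are
\[
V=\E\sum_y\pi_yh^2(y,\bx),\qquad B=\sup_{\bs t}|IF(\bs t)|=\max_{\pm}\ \E\max_y\{\pm h(y,\bx)\}.
\]
An estimator dominates another one if both its $V$ and its $B$ are strictly smaller.
\end{definition}

The values for the two families are denoted by $V^{\RP}_\alpha$, $B^{\RP}_\alpha$ and $V^{\DPD}_\lambda$, $B^{\DPD}_\lambda$.

\section{Comparison of the weight functions \label{sec:weights}}

Let $\bpi=(p,q)^T$, with $\eta=\log(p/q)$ and $s=|\eta|/2$. The first entry of (\ref{eq:psiR}) or (\ref{eq:psiD}) equals $wq$ for $y=1$ and $-wp$ for $y=2$, where the weight $w$ is, respectively,
\begin{align}
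w^{\RP}_\alpha&=\frac{(pq)^\alpha}{(p^{1+\alpha}+q^{1+\alpha})^{\frac{1+2\alpha}{1+\alpha}}}=\frac{2\cosh s}{\{2\cosh((1+\alpha)s)\}^{\frac{1+2\alpha}{1+\alpha}}},\label{eq:wR}\\
w^{\DPD}_\lambda&=pq^\lambda+qp^\lambda=\frac{2\cosh((1-\lambda)s)}{(2\cosh s)^{1+\lambda}}.\label{eq:wD}
\end{align}

\begin{lemma}\label{lem:shape}
Let $\alpha>0$ and $0<\lambda\leq2$.
\begin{itemize}
\item[(a)] Both weights are strictly decreasing and strictly convex functions of $g=1/(pq)=4\cosh^2s$.
\item[(b)] The ratios $w^{\RP}_{\alpha'}/w^{\RP}_\alpha$, for $\alpha<\alpha'$, and $w^{\DPD}_{\lambda'}/w^{\DPD}_\lambda$, for $\lambda<\lambda'\leq1$, are strictly decreasing in $s$.
\item[(c)] If $\alpha\leq\min(\lambda,1)$, there is $s_0\in[0,\infty]$ such that $w^{\RP}_\alpha/w^{\DPD}_\lambda$ is strictly decreasing for $s<s_0$ and strictly increasing for $s>s_0$. If also $\lambda\leq1$ and $3\lambda-\lambda^2\geq3\alpha+2\alpha^2$, then $s_0=0$.
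\end{itemize}
\end{lemma}

Let $\nu$ be a measure for $\eta$. It will be either Lebesgue measure on $\mathbb R$, or a probability measure under which $|\eta|$ is not concentrated on two points. Define
\[
\cV(w)=\frac{\int w^2pq\,d\nu}{(\int wpq\,d\nu)^2},\qquad \cB(w)=\frac{\int w\,d\nu}{\int wpq\,d\nu}.
\]
Some statements use the following condition, which Lebesgue measure satisfies.
\begin{itemize}
\item[(C)] Under $\nu$, either $|\eta|$ has a nonincreasing density on $(0,\infty)$, or $0.1\leq p\leq0.9$ almost surely.
\end{itemize}

\begin{proposition}\label{prop:key}
\mbox{}
\begin{itemize}
\item[(a)] In each family, $\cV$ is strictly increasing and $\cB$ is strictly decreasing in the tuning parameter, for $\alpha>0$ and $0<\lambda\leq1$.
\item[(b)] If $0<\alpha\leq\min(\lambda,1)$ and $\lambda\leq2$, then
\[
\cV(w^{\DPD}_\lambda)<\cV(w^{\RP}_\alpha)\quad\text{or}\quad\cB(w^{\DPD}_\lambda)<\cB(w^{\RP}_\alpha).
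\]
\item[(c)] Under (C), $\cB(w^{\RP}_\alpha)<\cB(w^{\DPD}_\alpha)$ and $\cV(w^{\RP}_\alpha)>\cV(w^{\DPD}_\alpha)$ for $0<\alpha\leq1$.
\end{itemize}
\end{proposition}

Part (c) says that RP is the more robust family at equal tuning parameters. Part (b) says that, once $\lambda$ has been raised to give the same robustness, DPD is the more efficient one.

\section{Two categories \label{sec:two}}

Let $K=2$, and let $\nu$ be the law of $\eta=\bx^T\bbeta^0$, with $|\eta|$ not concentrated on two points. We consider two situations.
\begin{itemize}
\item[(D1)] The target $\bl^T\bbeta$ is the coefficient of one predictor, and its true value is zero. The residual of the linear regression of this predictor on the others is independent of them.
\item[(D2)] The predictors are jointly normal, $\E\eta=0$ and $\bl^T\bbeta^0=0$.
\end{itemize}
The first one covers the test of no effect for a randomized treatment, with arbitrary further predictors. The second one covers the log-odds at any point of the class boundary, and it implies (C).

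Put $Z=\bl^T(\E[\bx\bx^T])^{-1}\bx$. Under (D1), $Z$ is the residual divided by its variance. Under (D2), $\E[Z\eta]=\bl^T\bbeta^0=0$, and $\bx$ is a fixed vector times $\eta$ plus a vector which, jointly with $Z$, is independent of $\eta$. In both cases $Z$ is independent of $\eta$ and $\E[Z\bx\mid|\eta|]=\bl$. Since $\bPhi=\E[wpq\,\bx\bx^T]$, it follows that $\bl^T\bPhi^{-1}\bx=Z/\E[wpq]$, and so
\[
\max_y\{\pm h(y,\bx)\}=w\,(qZ_{\pm}+pZ_{\mp})/\E[wpq].
\]
Here $Z_+$ and $Z_-$ are the positive and negative parts of $Z$. We have $\E Z_+=\E Z_-$ under (D1), and $\E[wp]=\E[wq]$ under (D2). Hence
\begin{equation}\label{eq:binary}
V=\E[Z^2]\,\cV(w),\qquad B=\tfrac12\E|Z|\,\cB(w).
\end{equation}

For $0<\alpha\leq1/2$, let $\bar\lambda(\alpha)=\frac12(3-\sqrt{9-12\alpha-8\alpha^2})$. This is the root in $(\alpha,1]$ of $3\lambda-\lambda^2=3\alpha+2\alpha^2$.

\begin{theorem}\label{th:two}
Assume (D1) or (D2).
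\begin{itemize}
\item[(a)] Let $0<\alpha\leq1/2$. If $B^{\RP}_\alpha\leq B^{\DPD}_\alpha$, then the minimum RP estimator is dominated by a minimum DPD estimator with $\alpha<\lambda<\bar\lambda(\alpha)$.
\item[(b)] Under (C), the hypothesis of (a) always holds. Moreover, for all $\alpha>0$ and $0<\lambda\leq1$,
\[
V^{\DPD}_\lambda=V^{\RP}_\alpha\quad\Longrightarrow\quad\lambda>\alpha\ \text{ and }\ B^{\DPD}_\lambda<B^{\RP}_\alpha.
\]
\end{itemize}
\end{theorem}

This also orders the Wald-type tests of $\bl^T\bbeta=0$. Their local power is determined by $V$. Under the null hypothesis with $\varepsilon=n^{-1/2}$, their noncentrality parameter is $IF^2(\bs t)/V$ (Heritier and Ronchetti, 1994), whose supremum is $B^2/V$. In case (b), the DPD-based test thus has the smaller worst-case distortion of the level for the same local power.

\section{Well-separated categories \label{sec:strong}}

Now let $K\geq2$ and $k\geq1$ be arbitrary, and let $\bbeta^0=\tau\bs a$, with $\bs a$ fixed and $\tau\to\infty$. For a parameter vector $\bb$, with $\bb_K=\bs0$, write $b_{jl}(\bu)=\bx^T(\bb_j-\bb_l)$. The region assigned to category $j$ and its boundary with category $l$ are
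\[
A_j=\{\bu:a_{jm}(\bu)>0,\ m\neq j\},\qquad F_{jl}=\{\bu:a_{jl}(\bu)=0,\ a_{jm}(\bu)>0,\ m\neq j,l\}.
\]
\begin{itemize}
\item[(S)] The predictors have a continuous positive density $f(\bu)\leq C(1+\|\bu\|)^{-k-3}$. No $A_j$ is empty. The vectors $\bs a_1,\dots,\bs a_K$ have distinct slope parts, and no three of these vectors lie on a line.
\end{itemize}

\begin{definition}
A boundary contrast is a nonzero linear combination $\bl^T\bbeta$ of log-odds $\beta_{jl}(\bu_0)$ at points $\bu_0\in F_{jl}$.
\end{definition}

To first order, these contrasts determine how the fitted classification rule differs from the true one.

\begin{proposition}\label{prop:limit}
Assume (S), let $\bl^T\bbeta$ be a boundary contrast, and let $\nu$ be Lebesgue measure. There are $C_1,C_2>0$, common to both families and to all positive tuning parameters, such that
\[
V/\tau\to C_1\cV(w),\qquad B\to C_2\cB(w)\qquad\text{as }\tau\to\infty.
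\]
\end{proposition}

Let us compute $\cB$, using $dp=pq\,d\eta$. For DPD,
\[
\int w\,d\eta=\frac2\lambda,\qquad\int wpq\,d\eta=\frac{2}{(1+\lambda)(2+\lambda)}.
\]
For RP, let $G_\alpha(p)=(p^{1+\alpha}+q^{1+\alpha})^{1/(1+\alpha)}$. The function $(p/G_\alpha)^\alpha=G_\alpha+qG_\alpha'$ increases from $0$ to $1$, and its derivative in $\eta$ is $\alpha wq$. The evenness of $w$ and two integrations by parts give
\[
\int w\,d\eta=\frac2\alpha,\qquad\int wpq\,d\eta=\frac2\alpha\Big(1-\int_0^1G_\alpha\,dp\Big).
\]
Therefore
\begin{equation}\label{eq:explicit}
\cB(w^{\RP}_\alpha)=\Big(1-\int_0^1G_\alpha\,dp\Big)^{-1},\qquad\cB(w^{\DPD}_\lambda)=\lambda+3+\frac2\lambda.
\end{equation}
The second function decreases to its minimum $3+2\sqrt2$ at $\lambda=\sqrt2$. The first one takes this value at the solution $\alpha^*$ of
\[
\int_0^1\left(p^{1+\alpha}+(1-p)^{1+\alpha}\right)^{1/(1+\alpha)}dp=2\sqrt2-2=0.8284\ldots
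\]
The integral is continuous and strictly decreasing in $\alpha$. At $\alpha=1$ it equals $\frac12+\frac{\sqrt2}{4}\log(1+\sqrt2)<0.82$. At $\alpha=0.7$, by convexity and symmetry, it is at least $\frac12\{G_{0.7}(1/8)+G_{0.7}(3/8)\}>0.83$. So $\alpha^*$ is well defined and $0.7<\alpha^*<1$. Numerically, $\alpha^*\approx0.78$.

Let $\alpha<\alpha^*$. By Proposition \ref{prop:key}(c) and (\ref{eq:explicit}), there is $\lambda_0\in(\alpha,\sqrt2)$ with $\cB(w^{\DPD}_{\lambda_0})=\cB(w^{\RP}_\alpha)$. Proposition \ref{prop:key}(b) then gives $\cV(w^{\DPD}_{\lambda_0})<\cV(w^{\RP}_\alpha)$. For $\lambda$ slightly larger than $\lambda_0$, both quantities are strictly smaller for DPD. Together with Proposition \ref{prop:limit}, this proves our main result.

\begin{theorem}\label{th:strong}
\mbox{}
\begin{itemize}
\item[(a)] For each $0<\alpha<\alpha^*$ there is $\lambda\in(\alpha,\sqrt2)$, depending only on $\alpha$, with the following property. For all $K$ and $k$, every design satisfying (S) and every boundary contrast, the minimum DPD estimator dominates the minimum RP estimator for all large $\tau$.
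\item[(b)] If $\alpha>\alpha^*$, then for every such design and contrast and every $\lambda>0$, we have $B^{\RP}_\alpha<B^{\DPD}_\lambda$ for all large $\tau$.
\end{itemize}
\end{theorem}

For example, $\lambda_0\approx0.55$ when $\alpha=0.5$, and $\lambda_0\approx0.92$ when $\alpha=0.7$. A comparison over $\alpha,\lambda\leq0.7$ thus leaves out the DPD estimators that match its most robust RP estimators.

\subsection*{Cyclic contamination}

Castilla (2024) contaminates three categories by moving randomly chosen responses one step around a cycle. This corresponds to $t_y=\pi_{y-1}$ or to $t_y=\pi_{y+1}$, with indices modulo $3$. For these two schemes, the tuning parameter need not even be changed.

\begin{theorem}\label{th:cyclic}
Assume (S) with $K=3$, and fix a boundary contrast and a cyclic scheme. There is a constant $C_3$, independent of the tuning parameters, such that, as $\tau\to\infty$,
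\[
IF^{\RP}_\alpha(\bs t)\to C_3\{\cB(w^{\RP}_\alpha)-2\},\qquad IF^{\DPD}_\lambda(\bs t)\to C_3(1+2/\lambda).
\]
For $0<\alpha\leq1$ we have $\cB(w^{\RP}_\alpha)-2>1+2/\alpha$. Hence, if $C_3\neq0$ and $\lambda=\alpha\leq1$, the minimum DPD estimator has both the smaller variance and the smaller absolute first-order bias for all large $\tau$.
\end{theorem}

For the matched pair $\alpha=0.7$ and $\lambda_0\approx0.92$, the two bias factors are about $4.1$ and $3.2$.

\section{Weakly separated categories \label{sec:weak}}

The order found so far does not hold in every polytomous model. Let $K\geq3$, let the predictors $u_1,\dots,u_K,z$ be independent standard normal variables, and let
\[
\bx^T\bbeta^0_j=\tau(u_j-u_K),\qquad j=1,\dots,K.
\]
The categories are then exchangeable and $z$ has no effect. The target is the coefficient of $z$ in $\bbeta_1$, and now $\tau\to0$.

\begin{theorem}\label{th:weak}
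Fix $\alpha>0$. For small $\tau>0$ there are $\lambda_\tau\to\alpha$ with $B^{\DPD}_{\lambda_\tau}=B^{\RP}_\alpha$. For any such choice,
\[
\frac{V^{\RP}_\alpha}{V^{\DPD}_{\lambda_\tau}}=1+\frac{\alpha^3}{2K^2}\left\{2(5-K)-3\alpha(K-3)\right\}\tau^4+o(\tau^4).
\]
At equal sensitivity and for small $\tau$, DPD is therefore the more efficient family if $K=3$, or if $K=4$ and $\alpha<2/3$. RP is the more efficient one if $K\geq5$, or if $K=4$ and $\alpha>2/3$.
\end{theorem}

\section{Final remarks \label{sec:FR}}

We have compared the two families through their trade-offs between variance and sensitivity to misclassification. DPD has the better trade-off in the binary designs of Theorem \ref{th:two}(b), and for the boundaries between well-separated categories when $\alpha<\alpha^*$. RP attains lower sensitivities when $\alpha>\alpha^*$, and it has the better trade-off for five or more weakly separated categories in the design of Section \ref{sec:weak}.

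These results concern asymptotic variances and biases of first order in $\varepsilon$. They do not predict in-sample error counts for a particular dataset. Neither do they contradict Fujisawa and Eguchi (2008). RP ignores a response recorded in a category of vanishing probability, while DPD in general does not, but (\ref{eq:between}) below shows that such errors are not the most harmful ones. Two cases are left open: three or more categories at intermediate signal strength, and contrasts that measure the steepness of the probabilities across a boundary.

\appendix
\section{Proof of results \label{app}}

\subsection{Proof of Lemma \ref{lem:shape}}

Put $c=|1-\lambda|\leq1$. Differentiating (\ref{eq:wR}) and (\ref{eq:wD}) in $s$,
\begin{align*}
-(\log w^{\RP}_\alpha)'&=(1+2\alpha)\tanh((1+\alpha)s)-\tanh s,\\
-(\log w^{\DPD}_\lambda)'&=(1+\lambda)\tanh s-c\tanh(cs).
\end{align*}
For $s>0$ these are positive, and they are strictly increasing in $\alpha$ and in $\lambda\leq1$, respectively. This gives (b).

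Since $s\,\partial_s\log\tanh(\kappa s)=2\kappa s/\sinh(2\kappa s)$ decreases in $\kappa$, the ratio $\tanh(\kappa s)/\tanh s$ decreases in $s$ for $\kappa>1$ and increases for $0<\kappa<1$. So $-(\log w)'/\tanh s$ is positive and nonincreasing for both weights. As $g'=2g\tanh s$,
\[
-\frac{dw}{dg}=\frac{w}{2g}\cdot\frac{-(\log w)'}{\tanh s}
\]
is positive and strictly decreasing. This gives (a).

For (c), let $\lambda_1=\min(\lambda,1)$. Then
\[
\Big(\log\frac{w^{\RP}_\alpha}{w^{\DPD}_\lambda}\Big)'=c\{\tanh s-\tanh(cs)\}+2(\lambda_1-\alpha)\tanh s-(1+2\alpha)\{\tanh((1+\alpha)s)-\tanh s\}.
\]
Divide by the last expression in braces, which is positive, and use $\tanh x-\tanh y=\sinh(x-y)/(\cosh x\cosh y)$. The result is
\begin{equation}\label{eq:chi}
\chi(s)=\{s\coth(\alpha s)+s\tanh s\}\left[c\,\frac{\sinh((1-c)s)}{s}\,\frac{\cosh s}{\cosh(cs)}+(\lambda_1-\alpha)\frac{\sinh(2s)}{s}\right]-(1+2\alpha).
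\end{equation}
The first factor is positive and strictly increasing. The square bracket is either identically zero, or positive and nondecreasing. So $\chi$ is a negative constant or is strictly increasing, which gives $s_0$. Finally, $\chi(0+)=(3\lambda-\lambda^2-3\alpha-2\alpha^2)/\alpha$ when $\lambda\leq1$.

\subsection{Proof of Proposition \ref{prop:key}}

Let $d\mu=pq\,d\nu$ and $\hat w=w/\int w\,d\mu$, and regard all weights as functions of $g\in[4,\infty)$. For two weights, put $D=\hat w_2-\hat w_1$ and $S=\hat w_2+\hat w_1$. Then
\begin{equation}\label{eq:diff}
\int D\,d\mu=0,\qquad\cV(w_2)-\cV(w_1)=\int DS\,d\mu,\qquad\cB(w_2)-\cB(w_1)=\int Dg\,d\mu.
\end{equation}
If $w_2/w_1$ is strictly decreasing on an interval containing the support of $\mu$, then $D$ changes sign once there, from positive to negative. Since $S$ is strictly decreasing, (\ref{eq:diff}) gives
\begin{equation}\label{eq:single}
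\cV(w_2)>\cV(w_1),\qquad\cB(w_2)<\cB(w_1).
\end{equation}
With Lemma \ref{lem:shape}(b), this proves (a).

For (b), take $w_2=w^{\RP}_\alpha$ and $w_1=w^{\DPD}_\lambda$. By Lemma \ref{lem:shape}(c), $D$ has at most two zeros and $\{D<0\}$ is an interval. As $\mu$ is not concentrated on two values of $g$, both $\{D<0\}$ and $\{D>0\}$ have positive measure. Let $g_1<g_2\leq\infty$ be the endpoints of $\{D<0\}$.

If $g_2<\infty$, let $c_0-\kappa g$ be the line that meets $S$ at $g_1$ and $g_2$, so that $\kappa>0$. If $g_2=\infty$, let $\kappa=0$ and $c_0=S(g_1)$. By Lemma \ref{lem:shape}(a), the function $S-c_0+\kappa g$ is nonpositive on $[g_1,g_2]$ and positive elsewhere. Its product with $D$ is thus nonnegative, and positive where $D>0$. By (\ref{eq:diff}),
\[
\{\cV(w_2)-\cV(w_1)\}+\kappa\{\cB(w_2)-\cB(w_1)\}=\int D\,(S-c_0+\kappa g)\,d\mu>0,
\]
which proves (b).

For (c), keep this notation with $\lambda=\alpha$. By (b), it suffices to prove $\cB(w_2)<\cB(w_1)$. Now (\ref{eq:chi}) reduces to
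\[
\chi(s)=(1-\alpha)\frac{\cosh((1+\alpha)s)}{\cosh((1-\alpha)s)}-(1+2\alpha),
\]
which is negative if and only if $(2+\alpha)\tanh s\tanh(\alpha s)<3\alpha$. When $0.1\leq p\leq0.9$, we have $\tanh s\tanh(\alpha s)\leq0.8\,\alpha\log3<\alpha$, so (\ref{eq:single}) applies.

Suppose instead that $|\eta|$ has a nonincreasing density. As $s\to\infty$, $w_2/w_1$ tends to $1$ if $\alpha<1$, and to $1/2$ if $\alpha=1$. By Lemma \ref{lem:shape}(c), for each $c_1\geq1$ the function $w_2-c_1w_1$ is positive on an initial interval, possibly empty, and negative beyond it. The direct computations preceding (\ref{eq:explicit}) show that $\int(w_2-w_1)\,d\eta=0$. Since the density is nonincreasing, $\int(w_2-w_1)\,d\nu\geq0$. We may therefore take $c_1=\int w_2\,d\nu/\int w_1\,d\nu$. Then $w_2-c_1w_1$ has $\nu$-integral zero, and $pq$ is strictly decreasing in $|\eta|$, so $\int(w_2-c_1w_1)pq\,d\nu>0$. This is the required inequality.

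\subsection{Proof of Theorem \ref{th:two}}

We use (\ref{eq:binary}) throughout. By Lemma \ref{lem:shape}(c), $w^{\DPD}_{\bar\lambda}/w^{\RP}_\alpha$ is strictly decreasing, so $B^{\DPD}_{\bar\lambda}<B^{\RP}_\alpha$ by (\ref{eq:single}). Under the hypothesis of (a), continuity gives $\lambda_0\in[\alpha,\bar\lambda)$ with $B^{\DPD}_{\lambda_0}=B^{\RP}_\alpha$. Then $V^{\DPD}_{\lambda_0}<V^{\RP}_\alpha$ by Proposition \ref{prop:key}(b). By continuity and Proposition \ref{prop:key}(a), any slightly larger $\lambda$ dominates.

The first claim of (b) is Proposition \ref{prop:key}(c). If $\alpha\geq\lambda$, parts (a) and (c) of that proposition give $V^{\RP}_\alpha\geq V^{\RP}_\lambda>V^{\DPD}_\lambda$. Equal variances thus force $\alpha<\lambda$, and Proposition \ref{prop:key}(b) completes the proof.

\subsection{Proof of Proposition \ref{prop:limit}}

\paragraph{Directions that leave the boundaries fixed.}
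Let $\mathcal N$ be the space of vectors $\bb$ such that $b_{jl}=0$ on $F_{jl}$ for all $j,l$. The boundary contrasts correspond to the nonzero $\bl\in\mathcal N^\perp$. A nonempty $F_{jl}$ is open in the hyperplane $\{a_{jl}=0\}$. So for $\bb\in\mathcal N$ and such a pair, $b_{jl}=\theta_{jl}a_{jl}$, where $\theta_{jl}=\theta_{jl}(\bb)$ is linear in $\bb$. We claim that
\begin{equation}\label{eq:path}
|b_{jm}(\bu)|\leq\max|\theta|\;a_{jm}(\bu)\qquad\text{for }\bb\in\mathcal N,\ \bu\in A_j\text{ and all }m,
\end{equation}
where the maximum is over the nonempty boundaries.

By (S), the points at which three categories tie lie in finitely many affine subspaces of dimension at most $k-2$, and there are none if $k=1$. Hence $\bu$ can be joined to the open set $A_m$ by a segment on which no three categories tie for first place. This segment visits regions $j=j_0,j_1,\dots,j_N=m$ and crosses the boundaries $F_{j_ij_{i+1}}$. Each $a_{j_ij_{i+1}}$ decreases along the segment and vanishes at the crossing, so it is positive at $\bu$. These values add up to $a_{jm}(\bu)$, which proves (\ref{eq:path}). In particular, if $\bb\in\mathcal N$ and all $\theta_{jl}$ vanish, then $\bb=\bs0$.

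\paragraph{Localization at the boundaries.}
Write $\bb=\bb'+\bb''$ with $\bb'\in\mathcal N^\perp$ and $\bb''\in\mathcal N$, and define the symmetric matrix $\bT_\tau$ by $\bT_\tau\bb=\bb'+\tau\bb''$. Take any $\bb_\tau\to\bb$ and put $\bs v=\bT_\tau\bb_\tau$. For $\bu\in A_j$, let
\[
H_\tau(y,\bu)=\bs v^T\left(\bpsi^*(y,\bpi)\otimes\bx\right)=\sum_{m\neq j}\psi_m(y,\bpi)\,v_{mj}(\bu).
\]
Let $\gamma$ be the minimum of $1$ and the tuning parameter. From (\ref{eq:psiR}) and (\ref{eq:psiD}), $|\psi_m(y,\bpi)|\leq C\pi_m^\gamma$ for all $y$. On $A_j$ we have $\pi_m\leq e^{-\tau a_{jm}}$, so (\ref{eq:path}) gives
\begin{equation}\label{eq:dom}
\pi_m^\gamma|v_{mj}|\leq C(1+\|\bu\|+\tau a_{jm})e^{-\gamma\tau a_{jm}}\leq C'(1+\|\bu\|)e^{-\gamma\tau a_{jm}/2}.
\end{equation}

Split the space, up to a null set, according to the pair $\{j,l\}$ of the two most probable categories. On each piece, use as coordinates $\eta=\tau a_{jl}(\bu)$ and the orthogonal projection $\bu_0$ of $\bu$ on $\{a_{jl}=0\}$. Then $\tau\,d\bu=d\eta\,d\bu_0/\|\nabla a_{jl}\|$, where $d\bu_0$ is counting measure if $k=1$. On this piece,
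\begin{equation}\label{eq:dom2}
|H_\tau|\leq C(1+\|\bu\|)e^{-\gamma|\eta|/2},\qquad(1+\|\bu\|)^2f(\bu)\leq C(1+\|\bu_0\|)^{-k-1}.
\end{equation}

Fix $(\bu_0,\eta)$ and let $\tau\to\infty$. For almost every $\bu_0\notin F_{jl}$, the point $\bu$ eventually lies outside the piece. For $\bu_0\in F_{jl}$ it eventually lies inside, $(\pi_j,\pi_l)\to(p,q)$, and (\ref{eq:dom}) tends to zero for $m\neq j,l$. With $L=b'_{jl}(\bu_0)+\theta_{jl}(\bb'')\eta$, we obtain
\begin{equation}\label{eq:point}
H_\tau(j,\bu)\to wqL,\qquad H_\tau(l,\bu)\to-wpL,\qquad H_\tau(m,\bu)\to\omega L\quad(m\neq j,l).
\end{equation}
Here $\omega=0$ for RP and $\omega=pq(q^\lambda-p^\lambda)$ for DPD. In both cases
\begin{equation}\label{eq:between}
-wp<\omega<wq,
\end{equation}
because for DPD $wq-\omega=qp^\lambda$ and $\omega+wp=pq^\lambda$.

By unbiasedness, $\bs v^T\bPhi\bs v=\E\sum_y\pi_yH_\tau(y,\bu)v_{yj}(\bu)$, where $j$ is the most probable category at $\bu$. Let $d\sigma=f(\bu_0)\,d\bu_0/\|\nabla a_{jl}\|$ on the union of the $F_{jl}$, each pair being counted once. By (\ref{eq:dom})--(\ref{eq:between}) and dominated convergence,
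\begin{align}
\tau\,\bs v^T\bPhi\bs v&\to\iint wpq\,L^2\,d\eta\,d\sigma,\label{eq:l1}\\
\tau\,\E\sum_y\pi_yH_\tau^2&\to\iint w^2pq\,L^2\,d\eta\,d\sigma,\label{eq:l2}\\
\tau\,\E\max_y(\pm H_\tau)&\to\iint w\,(qL_\pm+pL_\mp)\,d\eta\,d\sigma.\label{eq:l3}
\end{align}

\paragraph{Inversion.}
Let $I=\int wpq\,d\eta$. As $wpq$ is even, the limit in (\ref{eq:l1}) equals
\[
I\int(b'_{jl})^2\,d\sigma+\int wpq\,\eta^2\,d\eta\int\theta_{jl}^2(\bb'')\,d\sigma.
\]
So $\tau\bT_\tau\bPhi\bT_\tau$ tends to a positive definite matrix which is block diagonal on $\mathcal N^\perp\oplus\mathcal N$. Its first block is $I\bs Q$, where $\bs Q$ does not depend on the estimator. Put $\bb^\circ=\bs Q^{-1}\bl\in\mathcal N^\perp$. Since $\bT_\tau\bl=\bl$,
\[
\bPhi^{-1}\bl=\tau\bT_\tau\bb_\tau,\qquad\bb_\tau=(\tau\bT_\tau\bPhi\bT_\tau)^{-1}\bl\to\bb^\circ/I.
\]
For this choice of $\bb_\tau$ we have $h=\tau H_\tau$, and $L=b^\circ_{jl}(\bu_0)/I$ does not depend on $\eta$. As $\int wp\,d\eta=\int wq\,d\eta$, the limits (\ref{eq:l2}) and (\ref{eq:l3}) give the result with $C_1=\int(b^\circ_{jl})^2d\sigma$ and $C_2=\frac12\int|b^\circ_{jl}|\,d\sigma$.

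\subsection{Proof of Theorem \ref{th:cyclic}}

Order each pair $(j,l)$ so that the scheme sends $j$ to $l$, and hence $l$ to the third category $m$. In the limit (\ref{eq:point}), $(t_j,t_l,t_m)\to(0,p,q)$. The same dominated convergence argument gives
\[
IF(\bs t)\to\frac{2C_3}{I}\int(wp^2-q\omega)\,d\eta,\qquad C_3=-\frac12\int b^\circ_{jl}\,d\sigma.
\]
We have $2\int wp^2d\eta=\int w\,d\eta-2I$. For DPD,
\[
2\int q\omega\,d\eta=2\int_0^1(q^{1+\lambda}-qp^\lambda)\,dp=\lambda I.
\]
With (\ref{eq:explicit}), this gives both limits.

To prove the inequality, let $\zeta=1-p^{1+\alpha}-q^{1+\alpha}$. Then $0\leq\zeta\leq1-2^{-\alpha}$ and $\int_0^1\zeta\,dp=\alpha/(2+\alpha)$. The function $1-G_\alpha=1-(1-\zeta)^{1/(1+\alpha)}$ is convex in $\zeta$ and vanishes at zero. Also, $e^{x/2}(1-e^{-x})/x$ increases for $x>0$. These two facts give
\[
1-G_\alpha\leq\zeta\,\frac{1-2^{-\alpha/(1+\alpha)}}{1-2^{-\alpha}}\leq\frac{\zeta}{1+\alpha}\,2^{\alpha^2/(2+2\alpha)}.
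\]
Hence $\cB(w^{\RP}_\alpha)\geq(\alpha+3+2/\alpha)\,2^{-\alpha^2/(2+2\alpha)}$. Using $\log(1+x)\geq2x/(2+x)$ for $x\geq0$, and $\alpha\leq1$,
\[
\log\frac{\alpha+3+2/\alpha}{3+2/\alpha}\geq\frac{2\alpha^2}{4+6\alpha+\alpha^2}\geq\frac8{11}\,\frac{\alpha^2}{2+2\alpha}>\frac{\alpha^2\log2}{2+2\alpha}.
\]
So $\cB(w^{\RP}_\alpha)>3+2/\alpha$. The claim on the variances follows from Propositions \ref{prop:key}(c) and \ref{prop:limit}.

\subsection{Proof of Theorem \ref{th:weak}}

In this proof $\gamma$ denotes either tuning parameter. All estimates are uniform for $\gamma$ in compact subsets of $(0,\infty)$.

\paragraph{Reduction to a projection.}
Let $\bP=\bs I-\bs1\bs1^T/K$. We can write $\bpsi(y,\bpi)=\bW(\be_y-\bpi)$, with
\[
\bW^{\RP}=\|\bpi\|_{1+\alpha}^{-\alpha}(\bs I-\bs r\bs1^T)\diag^\alpha(\bpi)\bP,\qquad\bW^{\DPD}=(\bs I-\bpi\bs1^T)\diag^\lambda(\bpi)\bP.
\]
Constant factors do not affect $V$ or $B$, so we rescale to have $\bW=\bP$ at $\bpi=\bs1/K$. Let $\bM=\bP\diag^{-1}(K\bpi)\bP$, which satisfies $K\bs\Delta(\bpi)\bM=\bP$. On random matrices with $\bW=\bP\bW\bP$, consider the inner product
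\[
\langle\bW_1,\bW_2\rangle=\frac Kd\,\E\tr\left(\bW_1\bs\Delta(\bpi)\bW_2^T\right).
\]
By exchangeability, the matrices $K\E[\bW\bs\Delta(\bpi)]$, $K\E[\bW\bs\Delta(\bpi)\bW^T]$ and $\E\bW$ are multiples of $\bP$. The factors are $\langle\bW,\bP\rangle$, $\|\bW\|^2$ and $\langle\bW,\bM\rangle$, respectively.

The coefficients of $z$ form a diagonal block of $\bPhi$. With $\bs c=\be_1-\be_K$ and $\widehat\bW=\bW/\langle\bW,\bP\rangle$, we get $h=Kz\,\bs c^T\widehat\bW(\be_y-\bpi)$. When $\bpi$ is near $\bs1/K$, the quantity $\bs c^T\widehat\bW(\be_y-\bpi)$ is largest at $y=1$ and smallest at $y=K$, so its range is $\bs c^T\widehat\bW\bs c$. This fails with probability $O(e^{-c_0/\tau^2})$ for some $c_0>0$, and $\bW$ is bounded. Therefore
\[
V=2K\|\widehat\bW\|^2,\qquad B=K\,\E|z|\,\langle\widehat\bW,\bM\rangle+O(e^{-c_0/\tau^2}).
\]
Let $\bM^\circ$ be the component of $\bM$ orthogonal to $\bP$. Write $\widehat\bW=\bP/\|\bP\|^2-\vartheta\bM^\circ+\bs R$, with $\bs R$ orthogonal to $\bP$ and $\bM$. Then
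\begin{equation}\label{eq:proj}
\frac V{2K}=\frac1{\|\bP\|^2}+\vartheta^2\|\bM^\circ\|^2+\|\bs R\|^2,\qquad
\frac{B}{K\E|z|}=\frac{\langle\bP,\bM\rangle}{\|\bP\|^2}-\vartheta\|\bM^\circ\|^2+O(e^{-c_0/\tau^2}).
\end{equation}

\paragraph{Expansion.}
Let $\bs\delta=K\bpi-\bs1$ and $\bs D=\diag(\bs\delta)$. Near $\bs\delta=\bs0$, up to terms $O(\|\bs\delta\|^3)$,
\begin{align*}
\bM&=\bP-\bP\bs D\bP+\bP\bs D^2\bP,\\
\bW^{\DPD}&=\bP+\lambda\bP\bs D\bP+\tbinom\lambda2\bP\bs D^2\bP-\tfrac{\lambda}{K}\bs\delta\bs\delta^T,\\
\bW^{\RP}&=\bP+\alpha\bP\bs D\bP+\tbinom\alpha2\bP\bs D^2\bP-\tfrac{\alpha(1+\alpha)}{K}\bs\delta\bs\delta^T-\tfrac{\alpha^2}{2K}\|\bs\delta\|^2\bP.
\end{align*}
Moreover, $\bs\delta=\tau\bs\xi+O(\tau^2\|\bs\xi\|^2)$, where $\bs\xi=\bP(u_1,\dots,u_K)^T$ is normal with covariance $\bP$. The matrix $\bW$ is bounded, and the entries of $\bM$ are at most $Ce^{2\tau\|\bs\xi\|}$ in absolute value. So the remainders are $O(\tau^3)$ in $L^2$. Put
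\[
\bS_1=\bP\diag^2(\bs\xi)\bP,\qquad\bS_2=\bs\xi\bs\xi^T/K,\qquad\bS_3=\|\bs\xi\|^2\bP/K.
\]
Then $\bW=\bP-\gamma(\bM-\bP)+\gamma\tau^2\bX+O(\tau^3)$ in $L^2$, where
\[
\bX^{\DPD}_\gamma=\tfrac{1+\gamma}2\bS_1-\bS_2,\qquad\bX^{\RP}_\gamma=\bX^{\DPD}_\gamma-\gamma\left(\bS_2+\tfrac12\bS_3\right).
\]

As $\tau\to0$, the inner product tends to $d^{-1}\E\tr(\bW_1\bW_2^T)$, and $(\bM-\bP)/\tau\to-\bP\diag(\bs\xi)\bP$ in $L^2$. This last matrix has squared Frobenius norm $(1-2/K)\|\bs\xi\|^2$, so it is nonzero for $K\geq3$. It is odd in $\bs\xi$, and hence orthogonal in the limit to $\bP$ and $\bX$. The limiting projection of $\bX$ on $\bP$ is $\E\bX$. Writing $[\bX,\bX']=\E\tr\{(\bX-\E\bX)(\bX'-\E\bX')\}$, we conclude that $\|\bM^\circ\|/\tau$ has a positive limit, and that
\[
\vartheta=\gamma+O(\tau),\qquad\|\bs R\|^2=\gamma^2\tau^4[\bX,\bX]/d+o(\tau^4).
\]

By (\ref{eq:proj}) and the intermediate value theorem, there are $\lambda_\tau\to\alpha$ with equal sensitivities. For any such choice, the two values of $\vartheta^2\|\bM^\circ\|^2$ differ by $O(e^{-c_0/\tau^2})$. Since $V\to2K$,
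\begin{equation}\label{eq:ratio}
\frac{V^{\RP}_\alpha}{V^{\DPD}_{\lambda_\tau}}=1+\frac{\alpha^2\tau^4}{d}\left([\bX^{\RP}_\alpha,\bX^{\RP}_\alpha]-[\bX^{\DPD}_\alpha,\bX^{\DPD}_\alpha]\right)+o(\tau^4).
\end{equation}

\paragraph{The constant.}
From $\E\xi_j^4=3d^2/K^2$ and $\|\bs\xi\|^2\sim\chi^2_d$ we find, in units of $d/K^2$,
\[
[\bS_1,\bS_2]=[\bS_1,\bS_3]=[\bS_3,\bS_3]=2d,\qquad[\bS_2,\bS_2]=d+1,\qquad[\bS_2,\bS_3]=2.
\]
In the same units, the difference in (\ref{eq:ratio}) is
\[
-2\alpha\left\{\tfrac32d(1+\alpha)-(d+2)\right\}+\tfrac32\alpha^2(d+2)=\alpha\left\{4-d-\tfrac32\alpha(d-2)\right\}.
\]
Substituting $d=K-1$ completes the proof.

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika}, 85, 549--559.

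Castilla, E. (2024). A new robust approach for the polytomous logistic regression model based on R\'enyi's pseudodistances. arXiv:2402.02867.

Castilla, E., Ghosh, A., Mart\'in, N. and Pardo, L. (2018). New robust statistical procedures for the polytomous logistic regression models. \emph{Biometrics}, 74, 1282--1291.

Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. \emph{Journal of Multivariate Analysis}, 99, 2053--2081.

Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J. and Stahel, W. A. (1986). \emph{Robust Statistics: The Approach Based on Influence Functions}. Wiley.

Hayashi, K. and Eguchi, S. (2025). On a class of binary regression models and their robust estimation. arXiv:2502.15220.

Heritier, S. and Ronchetti, E. (1994). Robust bounded-influence tests in general parametric models. \emph{Journal of the American Statistical Association}, 89, 897--904.

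Huber, P. J. (1983). Minimax aspects of bounded-influence regression. \emph{Journal of the American Statistical Association}, 78, 66--72.

Hung, H., Jou, Z.-Y. and Huang, S.-Y. (2018). Robust mislabel logistic regression without modeling mislabel probabilities. \emph{Biometrics}, 74, 145--154.

Jones, M. C., Hjort, N. L., Harris, I. R. and Basu, A. (2001). A comparison of related density-based minimum divergence estimators. \emph{Biometrika}, 88, 865--873.

Kanamori, T. and Fujisawa, H. (2014). Affine invariant divergences associated with proper composite scoring rules and their applications. \emph{Bernoulli}, 20, 2278--2304.

Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. \emph{Pacific Journal of Mathematics}, 13, 1251--1279.

Miron, J., Poilane, B. and Cantoni, E. (2022). Robust polytomous logistic regression. \emph{Computational Statistics and Data Analysis}, 176, 107564.

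Rieder, H. (1994). \emph{Robust Asymptotic Statistics}. Springer.
\endgroup

\end{document}
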